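# The Price of a Large Transition Core in Infinite-Horizon Multinomial Logistic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the regret of infinite-horizon reinforcement learning with multinomial logistic (MNL) transitions depends on the bound $B$ on the logits. The known guarantees for the average-reward and discounted-reward settings both have an additive term proportional to $\kappa^{-1}$, which is exponential in $B$. For every fixed dimension $d\ge2$, we determine the minimax regret of both settings up to logarithmic factors, and the answers differ. For average-reward MDPs of diameter $D$, the regret over $T$ steps is $\tilde\Theta(\sqrt{DT}+\min\{T,DB^{d/2-1}\})$. For discounted-reward MDPs with $A$ actions and discount factor $\gamma$, it is
$$\tilde\Theta\Big(\sqrt T+\min\big\{T^{1/(1+\nu)},\ B^{(1-\nu)(d-2)/4}\sqrt T,\ B^{d/2}\big\}\Big),\qquad \nu=\min\Big\{1,\frac{\log(1/\gamma)}{\log A}\Big\}.$$
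When the dimension is allowed to grow, a discounted regret bound of $\tilde{\mathcal O}(\mathrm{poly}(d,B)\sqrt T)$ is achievable if and only if $A\gamma\le1$.

## 1 Introduction

Function approximation allows the regret of reinforcement learning to scale with a feature dimension rather than with the number of states. In the MNL model of Hwang and Oh (2023), the next state is drawn from a softmax whose logits are linear in an unknown transition core $\theta^*\in\mathbb R^d$. The softmax is nearly flat when the logits are large. Analyses account for this through a lower bound $\kappa$ on products of two transition probabilities. If logits can be as large as $B$, then $\kappa^{-1}$ is exponential in $B$.

For episodic MDPs, Li et al. (2024) and Cho et al. (2024) moved $\kappa^{-1}$ from the leading term of the regret to an additive term. The variance-aware algorithm of Boudart et al. (2026) sharpens the leading term, after an exploration phase whose length is polynomial in $\kappa^{-1}$. For infinite-horizon MDPs, Park, Kwon and Lee (2024) obtained regret $\tilde{\mathcal O}(dD\sqrt T+\kappa^{-1}d^2D)$ for the average reward and $\tilde{\mathcal O}((d\sqrt T+\kappa^{-1}d^2)/(1-\gamma)^2)$ for the discounted reward.

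Park et al. solve both problems with one algorithm, by treating the average-reward problem as a discounted one, and both bounds pay the same factor $\kappa^{-1}d^2$. Their lower bounds linearize the softmax and so do not address this factor. We ask whether the non-linearity really costs the same in the two settings, and what it costs in each.

**Our Contributions.** Table 1 summarizes the answer.

*Table 1: Regret for fixed $d\ge2$ and fixed $\gamma$, up to logarithmic factors.*

| Setting | Park et al. (2024) | Minimax regret (Theorems 1–4) |
|---|---|---|
| Average-Reward | $D\sqrt T+\kappa^{-1}D$ | $\sqrt{DT}+\min\{T,\,DB^{d/2-1}\}$ |
| Discounted-Reward | $\sqrt T+\kappa^{-1}$ | $\sqrt T+\min\{T^{1/(1+\nu)},\,B^{(1-\nu)(d-2)/4}\sqrt T,\,B^{d/2}\}$ |

- We replace the exponential term by a polynomial in $B$ and prove matching lower bounds. The upper bounds do not depend on the number of states. The lower bounds use at most two reachable states per state-action pair.
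- We separate the two settings. For $d\ge3$ and $A\gamma>1$, the $\sqrt T$ rate begins at $T\approx DB^{d-2}$ for the average reward, but only at $T\approx B^d$ for the discounted reward.
- We show that the discounted regret then has four regimes. For example, if $d=A=4$ and $\gamma=1/2$, it is $T^{2/3}$ up to $T=B^{3/2}$, then $B^{1/4}\sqrt T$ up to $B^{7/2}$, then $B^2$ up to $B^4$, and $\sqrt T$ afterwards.
- We prove that, in unrestricted dimension, the $\kappa$ term can be dropped from the discounted bound exactly when $A\gamma\le1$ (Corollary 5).

The upper bounds rest on a geometric property of the MNL model. Its Hellinger balls are approximately convex and approximately invariant under rescaling of $\theta$. This lets us count distinguishable cores by counting disjoint caps in dimension $d-1$. About $B^{d/2-1}$ caps fit along the boundary of a convex body, and about $B^{d/2}$ fit inside it. The first count governs communicating MDPs. A discounted MDP need not be communicating, and it can make the learner peel the body one layer at a time.

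Our algorithms enumerate a net of cores, so they run in polynomial time only for fixed $d$. Except in Theorem 2(a) and Corollary 5, our constants grow quickly with $d$. The bounds in terms of $\kappa$ can therefore be better when $d$ is large relative to $B$.

## 2 Preliminaries

**Notations.** We write $\mathbb B$ for the Euclidean unit ball. Positive constants $c,C$ are absolute, and subscripts indicate dependence on $d$ or $\gamma$. Their values may change between occurrences. We consider finite MDPs with $A\ge2$ actions and a known reward $r(u)\in[0,1]$ for each state-action pair $u=(s,a)$.

### 2.1 Infinite-Horizon Average-Reward MDP

The diameter is the maximum, over ordered pairs of states, of the least expected time to travel from one to the other. If it is at most $D$, the optimal gain $J^*$ is constant, and there is $v:\mathcal S\to[0,D]$ with
$$J^*+v(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'\mid s,a)v(s')\Big\}\tag{1}$$
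(Bartlett and Tewari, 2009). The learner knows $D$, and $\mathrm{Regret}(T)=TJ^*-\mathbb E\sum_{t\le T}r(s_t,a_t)$.

### 2.2 Discounted-Reward MDP

Fix $\gamma\in(0,1)$, and let $V^*,Q^*$ be the optimal value functions. As in Park et al. (2024), no diameter bound is assumed, and
$$\mathrm{Regret}_\gamma(T)=\mathbb E\sum_{t\le T}\Big[V^*(s_t)-\sum_{i\ge0}\gamma^ir(s_{t+i},a_{t+i})\Big].$$
Let $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$ be the *gap*. The $t$th summand has expectation $\mathbb E\sum_i\gamma^i\Delta(s_{t+i},a_{t+i})$. Hence
$$\mathbb E\sum_{t\le T}\Delta(s_t,a_t)\le\mathrm{Regret}_\gamma(T)\le\frac1{1-\gamma}\mathbb E\sum_{t\le T}\Delta(s_t,a_t)+C_\gamma.\tag{2}$$
Throughout, $\nu=\min\{1,\log(1/\gamma)/\log A\}$. Thus $\nu=1$ exactly when $A\gamma\le1$.

### 2.3 Multinomial Logistic Model

Each pair $u$ has a known set $\mathcal S_u$ of at most $\mathcal U$ reachable states and known features $\varphi(u,s')\in\mathbb R^d$. On $\mathcal S_u$,
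$$p_\theta(s'\mid u)\propto\exp(\varphi(u,s')^\top\theta),$$
and the true transition function is $p_{\theta^*}$. We rescale so that $\|\varphi\|_2\le1$ and $\theta^*\in\Theta=B\mathbb B$. In the notation of Park et al., $B=L_\theta L_\varphi$. We assume nothing about $\kappa$.

We take $d,B,T,\mathcal U\ge2$ and set $\Lambda=2\log(\mathcal UBT)$. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\Lambda$ and constants depending on $d$ and $\gamma$. The minimax regret refers to the worst case over all MDPs with the given parameters, where only $\theta^*$ is unknown.

Write $P_\theta f(u)=\sum_{s'}p_\theta(s'\mid u)f(s')$. For the core $\theta$, let $(J_\theta,v_\theta)$ solve (1), and let $V_\theta$ be the optimal discounted value function. Let $\pi_\theta$ be a deterministic greedy policy for $v_\theta$ or $V_\theta$, according to the setting.

## 3 Algorithms and Regret Bounds

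### 3.1 Chains and Stars of Transition Cores

For a pair $u$ and a finite list $\mathbf u$ of pairs, define the Hellinger pseudometrics
$$H_u(\theta,\theta')=\big\|\sqrt{p_\theta(\cdot\mid u)}-\sqrt{p_{\theta'}(\cdot\mid u)}\big\|_2,\qquad H_{\mathbf u}=\Big(\sum_{u\in\mathbf u}H_u^2\Big)^{1/2}.$$
All lists have length at most $T$. Set $L=200(2d+1)$.

A sequence $(\mathbf u_i,\theta_i)_{i\le n}$ with $\theta_i\in\Theta$ is an *$\eta$-chain* if, for every $i$,
$$H_{\mathbf u_i}(\theta_i,\theta^*)>L\eta\quad\text{and}\quad H_{\mathbf u_i}(\theta_j,\theta^*)\le\eta\ \text{ for all }j>i.$$
It is an *$\eta$-star* if the second inequality holds for all $j\ne i$. These are versions of the sequences that define the eluder dimension and the star number.

**Lemma 1.** *For $\eta\ge1/T$, every $\eta$-chain has length at most $M:=C_d\Lambda^3B^{d/2}$, and every $\eta$-star has length at most $N:=C_d\Lambda^3B^{d/2-1}$.*

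It follows that data which refute a random core also refute many others.

**Lemma 2.** *Let $(\mathbf u,\theta)$ be random with $\theta\in\Theta$. Let $\theta'$ have the law of $\theta$ and be independent of $(\mathbf u,\theta)$. For $\eta\ge1/T$,*
$$\mathbb P\big(H_{\mathbf u}(\theta,\theta^*)>L\eta\big)^2\le2N\,\mathbb P\big(H_{\mathbf u}(\theta',\theta^*)>\eta\big).\tag{3}$$
*If $\mathbf u$ is a single pair $u$, then with $N'=2L^2\Lambda^2N$,*
$$\mathbb EH_u(\theta,\theta^*)\le L/T+\sqrt{N'\,\mathbb EH_u^2(\theta',\theta^*)}.\tag{4}$$

### 3.2 Confidence Sets for the Transition Core

Let $\mathcal N$ be a maximal $T^{-2}$-separated subset of the admissible cores. In the discounted setting, all of $\Theta$ is admissible. In the average-reward setting, the admissible cores are those in $\Theta$ with diameter at most $D$. Then $|\mathcal N|\le(3BT^2)^d$, and some $\theta^\circ\in\mathcal N$ is within $T^{-2}$ of $\theta^*$.

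Suppose the learner records transitions $(u_1,y_1),(u_2,y_2),\dots$. Let $\widehat\theta_t$ maximize the likelihood of the first $t-1$ over $\mathcal N$, and let $H_{<t}=H_{(u_1,\dots,u_{t-1})}$. With $\beta=1+2\log((3BT^2)^dT^2)$, define the nested sets
$$\mathcal C_t=\{\theta\in\mathcal N:\ H_{<i}(\theta,\widehat\theta_i)\le2\sqrt\beta\ \text{ for all }i\le t\}.$$
Call $t$ *good* if $H_{<i}(\widehat\theta_i,\theta^*)\le\sqrt\beta$ for all $i\le t$.

**Lemma 3.** *With probability at least $1-T^{-2}$, all $t\le T$ are good. If $t$ is good, then $\theta^\circ\in\mathcal C_t$, and $H_{<t}(\theta,\theta^*)\le3\sqrt\beta$ for every $\theta\in\mathcal C_t$.*

Next we split the prediction error into a linear part and a remainder. Let $x=\varphi(u,y)-\varphi(u,y')$ for independent $y,y'\sim p_{\theta^*}(\cdot\mid u)$, and put
$$g_u(\theta)=\mathbb E\min\{1,(x^\top(\theta-\theta^*))^2\}.$$
Let $\mathrm{Var}_u$ denote variance under $p_{\theta^*}(\cdot\mid u)$.

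**Lemma 4.** *For $f:\mathcal S\to[0,R]$,*
$$|(P_\theta-P_{\theta^*})f(u)|\le C\sqrt{\mathrm{Var}_u(f)\,g_u(\theta)}+CR\,H_u^2(\theta,\theta^*).\tag{5}$$
*Moreover, let $b\ge1$ and $n\le T$, and suppose that $\theta_t\in\Theta$ satisfies $H_{<t}^2(\theta_t,\theta^*)\le b$ for all $t\le n$. Then*
$$\sum_{t\le n}g_{u_t}(\theta_t)\le Cbd\Lambda,\qquad\sum_{t\le n}H^2_{u_t}(\theta_t,\theta^*)\le CbL^2M\Lambda.\tag{6}$$

### 3.3 Algorithm Description

The average-reward algorithm draws a nearly optimistic core at random, so that Lemma 2 applies. Both algorithms act arbitrarily if a confidence set they need is empty.

> **Algorithm 1 (average reward; parameter $\tau$).** Every transition is recorded. Phase $j\ge0$ consists of the times $2^j\le t<2^{j+1}$ and is divided into episodes. For an episode starting at time $t$:
> 1. Form the distribution $w(\theta)\propto\exp(2^jJ_\theta/\tau)$ on $\mathcal C_t$.
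> 2. Draw $\theta$ from $w$ conditioned on $w(\theta)\ge1/(2|\mathcal N|)$.
> 3. Follow $\pi_\theta$. Start a new episode at time $t'$ if a new phase begins, or if the list $\mathbf u$ of pairs played in this episode satisfies $H_{\mathbf u}(\theta,\widehat\theta_{t'})>(3L+1)\sqrt\beta$.

> **Algorithm 2 (discounted reward).** Episodes have independent geometric lengths with mean $1/(1-\gamma)$. In episode $k$, which starts at a state $x_k$, choose $\theta_k$, follow $\pi_{\theta_k}$, and record only the last transition $(u_k,y_k)$. The core is chosen by one of two rules.
> - **Optimism:** $\theta_k$ maximizes $V_\theta(x_k)$ over $\mathcal C_k$.
> - **Sampling, with $\lambda\in(0,1]$:** $\theta_k$ is drawn from the distribution on $\mathcal N$ given by
> $$w_k(\theta)\propto\prod_{i<k}\exp\big(\lambda(1-\gamma)V_\theta(x_i)\big)\sqrt{p_\theta(y_i\mid u_i)}.$$

The sampling rule is the optimistic posterior sampling of Zhang (2022) and Agarwal and Zhang (2022).

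**Theorem 1 (Average-Reward).** *For a suitable $\tau$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)=\tilde{\mathcal O}\big(\sqrt{DT}+DB^{d/2-1}\big).$$

**Theorem 2 (Discounted-Reward).** *Algorithm 2 attains each of the following bounds on $\mathrm{Regret}_\gamma(T)$:*

*(a) $C_\gamma\sqrt d\,\Lambda\,T^{1/(1+\nu)}$, by sampling with a suitable $\lambda$;*

*(b) $\tilde{\mathcal O}(B^{(1-\nu)(d-2)/4}\sqrt T)$, by sampling with a suitable $\lambda$;*

*(c) $\tilde{\mathcal O}(\sqrt T+B^{d/2})$, by optimism.*

The tuning uses only known quantities, so the learner can attain the smallest of the three.

### 3.4 Regret Analysis

The proofs are in Appendices C and D. For optimism, Lemma 4 bounds the linear part of the error by $\tilde{\mathcal O}(\sqrt T)$ and the remainder by $\tilde{\mathcal O}(M)$.

Algorithm 1 reduces $M$ to $N$. By (3), refuting a random core removes about a $1/N$ fraction of the weight. This progress accumulates because the gain $J_\theta$ does not depend on the current state.

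In the discounted setting, the promising cores change with the state, and sampling pays a factor multiplying $\sqrt T$. An error $h$ steps ahead has weight $\gamma^h$, and detecting it costs a factor of about $\min\{A^{h+1},N\}$. Balancing these two quantities produces $\nu$.

## 4 Regret Lower Bounds

Put $\bar B=B/\log(2T)$ and $\epsilon=8/\bar B$, and suppose for the constructions that $\epsilon\le1/4$. Take unit vectors $w_1,\dots,w_{N_0}\in\mathbb R^{d-1}$ with pairwise inner products at most $1-2\epsilon$. A maximal packing gives $N_0\ge\max\{2,c_d\epsilon^{-(d-2)/2}\}$. For $0\le l\le1/(2\epsilon)$, let $\rho_l=1-l\epsilon$ and
$$\theta_{l,i}=\tfrac B2(1,\rho_lw_i),\qquad x_{l,i}=\tfrac12(-\rho_l,w_i),\qquad\theta_\emptyset=\tfrac B2(1,0).$$

*Test* $(l,i)$ is a transition with two outcomes. Success has feature $x_{l,i}$, and failure has feature $0$. Deterministic transitions have feature $0$. Since
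$$x_{l',i'}^\top\theta_{l,i}=\tfrac B4\big(\rho_l\langle w_i,w_{i'}\rangle-\rho_{l'}\big),$$
the tests have the following property.

**(P)** Under $\theta_{l,i}$, test $(l,i)$ succeeds with probability $1/2$, and every other test $(l',i')$ with $l'\le l$ succeeds with probability at most $e^{-B\epsilon/4}=1/(4T^2)$. Under $\theta_\emptyset$, the latter bound holds for all tests.

### 4.1 Lower Bound for Average-Reward MDPs

This instance uses only the layer $l=0$. Time is divided into rounds of length $\ell=\lfloor D/3\rfloor$. A round begins with $h=\lceil\log_AN_0\rceil$ steps of zero reward in an $A$-ary tree. The last of these steps performs a test, and every test is available. Success leads to a path of $\ell-h$ states with reward $1$. Failure leads to a path of the same length with reward $0$. Both paths return to the root.

**Theorem 3.** *Let $T\ge D\ge6\lceil d\log_AB\rceil$. For every algorithm, there is an MNL MDP with $\mathcal U=2$ and diameter at most $D$ on which*
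$$\mathrm{Regret}(T)\ge c_d\big(\sqrt{DT}+\min\{T,D\bar B^{d/2-1}\}\big).$$

### 4.2 Lower Bound for Discounted-Reward MDPs

This instance uses all layers. For $K\le N_0$, divide each layer into groups of $K$ tests, discarding any remainder, and order the groups by increasing $l$. There are at least $N_0/(4K\epsilon)$ groups.

The MDP runs through $m$ stages of $n$ rounds and then enters an absorbing state. Each round has its own copy of the states. A round of stage $j$ begins with an $A$-ary tree of depth $h=\lceil\log_AK\rceil$. Its leaves are labeled by the tests of group $j$, each at least once.

At a leaf, the learner either performs the test or skips it. The next state pays $1$ after success, $0$ after failure, and $1/4$ after a skip, and then leads to the next round. All other rewards are zero. Thus a useless test has a constant gap, while ignoring a good test costs about $\gamma^h$ per round.

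**Theorem 4.** *For every algorithm, there is an MNL MDP with $\mathcal U=2$ on which*
$$\mathrm{Regret}_\gamma(T)\ge c_d\gamma^2\Big(\sqrt T+\frac1{\log(2T)}\min\big\{T^{1/(1+\nu)},\ \bar B^{(1-\nu)(d-2)/4}\sqrt T,\ \bar B^{d/2}\big\}\Big).$$

**Corollary 5.** *Fix $A$ and $\gamma$. Every algorithm has regret at least $c\gamma^2T^{1/(1+\nu)}/\log(2T)$ on some instance with $\mathcal U=2$ and $d,B=\mathcal O(\log T)$. Hence a bound $\mathrm{Regret}_\gamma(T)\le\mathrm{poly}(d,B,\Lambda)\sqrt T$ for all MNL MDPs is achievable if and only if $A\gamma\le1$.*

## 5 Conclusion

In fixed dimension, we have determined the minimax regret of average-reward and discounted-reward MNL MDPs up to logarithmic factors. The non-linearity has a polynomial cost, with a different exponent in each setting. The sharp joint dependence on $d$ and $B$ remains open, as do the dependence on $1-\gamma$ and the existence of algorithms with these guarantees that run in time polynomial in $d$.

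## Appendix A. Related Work

**Logistic Bandits.** Dong et al. (2019) showed that well-separated actions obstruct norm-independent regret bounds, and a single layer of our construction is an instance of their kind. Abeille et al. (2021) related the $\kappa$ term to the geometry of the action set. Bakhtiari et al. (2026) made it additive through a localized eluder dimension. Neu et al. (2022) avoided $\kappa$ in Bayesian bounds for contextual bandits with finitely many actions.

**General Function Approximation.** The eluder dimension is due to Russo and Van Roy (2013), whose counting argument we use in (6). The star number is due to Hanneke and Yang (2015). Foster et al. (2021) used both to bound the cost of exploration. Our counts in Step 4 of Appendix B.2 use the rounding idea of Dudley (1974) and Bronshtein and Ivanov (1975). The new part of Lemma 1 is the reduction from MNL models to those counts.

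**Other Techniques.** Geometric resampling appears in Xu et al. (2022), and the finite-action decoupling inequality in Zhang (2022). The weights in Appendix B.5 follow He et al. (2022). The variance summation in Appendix C is standard; see Wu et al. (2022). The staged lower bound follows the pattern of apple tasting (Helmbold et al., 2000). Bubeck and Munos (2010) found a related threshold, at $A\gamma^2=1$, for simple regret in open-loop planning.

## Appendix B. Proofs for Sections 3.1 and 3.2

### B.1 Properties of the Hellinger Distance

**Lemma 5.** *Let $H=H_{\mathbf u}$ and $\theta,\theta'\in\mathbb R^d$.*

1. *$H(\theta,\theta')\le\sqrt{|\mathbf u|}\,\|\theta-\theta'\|_2$.*
2. *$H(\theta,\theta'')\le H(\theta,\theta')$ for $\theta''$ on the segment $[\theta,\theta']$.*
3. *$H(\theta+z,\theta'+z)\le6H(\theta,\theta')$ if $\|z\|_2\le1$.*
4. *$H((1+s)\theta,(1+s)\theta')\le15H(\theta,\theta')+1/T$ if $|s|\le1/\Lambda$.*

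*Proof.* We argue for one pair and then take the $\ell_2$ norm over the list.

(1) The derivative of $\sqrt{p_\theta}$ in direction $z$ has norm $\frac12\mathrm{Var}_{p_\theta}(\varphi^\top z)^{1/2}\le\|z\|_2$.

(2) Let $\psi(t)$ be the log-partition function at $\theta_t=\theta+t(\theta'-\theta)$. Then
$$1-\tfrac12H_u^2(\theta,\theta_t)=\exp\big(\psi(t/2)-\tfrac12\psi(0)-\tfrac12\psi(t)\big).$$
Since $\psi$ is convex, the exponent is nonincreasing for $t\ge0$.

(3) The vector $\sqrt{p_{\theta+z}}$ arises from $\sqrt{p_\theta}$ by multiplying coordinates by $e^{\varphi^\top z/2}\in[e^{-1/2},e^{1/2}]$ and normalizing. The inequality
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}\tag{7}$$
gives the factor $2e\le6$.

(4) The vector $\sqrt{p_{(1+s)\theta}}$ is the normalization of $(\sqrt{p_\theta})^{1+s}$, whose squared norm is at least $\min\{1,\mathcal U^{-s}\}\ge e^{-1/2}$. The map $x\mapsto x^{1+s}$ is $2e$-Lipschitz on $[e^{-\Lambda},1]$ and is at most $e^{1-\Lambda}$ on $[0,e^{-\Lambda}]$. By (7), the new distance for one pair is at most $15H_u+8\sqrt{\mathcal U}e^{-\Lambda}$. Finally, $8\sqrt{\mathcal UT}e^{-\Lambda}\le1/T$. ∎

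We also use $\|p_\theta(\cdot\mid u)-p_{\theta'}(\cdot\mid u)\|_1\le2H_u(\theta,\theta')$. With part 1 and the Bellman equations, this gives $|J_{\theta^\circ}-J^*|\le2DT^{-2}$ and $\|V_{\theta^\circ}-V^*\|_\infty\le C_\gamma T^{-2}$ in the respective settings.

### B.2 Proof of Lemma 1: Counting Chains and Stars

Call $j$ a *rival* of $i$ if $j>i$ in the case of a chain, or if $j\ne i$ in the case of a star.

**Step 1: Normalization.** Let
$$G_i=\mathrm{conv}\big(\{\theta_j:j>i\}\cup(\theta^*+T^{-2}\mathbb B)\big).$$
These bodies decrease with $i$, lie in $2B\mathbb B$, and contain a ball of radius $T^{-2}$. So the indices split into at most $C_d\Lambda$ intervals $[a,b]$ with $\mathrm{vol}\,G_a\le2\,\mathrm{vol}\,G_b$. Fix one interval and discard the index $a$. For $a<i\le b$, we have $\theta_i\in G_a$ and $G_b\subseteq G_i$.

By John's theorem, there are a point $\theta_c$ and a centered ellipsoid $\mathcal E$ with $\theta_c+\mathcal E\subseteq G_b\subseteq\theta_c+d\mathcal E$. Let $|\cdot|$ be the Euclidean norm with unit ball $\mathcal E$. The convex hull of $\theta_i$ and $\theta_c+\mathcal E$ has volume at least $c_d|\theta_i-\theta_c|\,\mathrm{vol}\,\mathcal E$. It lies in $G_a$, whose volume is at most $2d^d\,\mathrm{vol}\,\mathcal E$. Hence $|\theta_i-\theta_c|\le R$ for a constant $R=R(d)\ge1$.

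**Step 2: A forbidden region.** Let $\rho=|\theta_c|$ and $s_0=1/\max\{\Lambda,\rho\}$. We claim that
$$\theta_i\ne(1+s)\bar\theta+z\tag{8}$$
whenever $\bar\theta$ is a convex combination of the cores of rivals of $i$, $|s|\le s_0$, and $|z|\le1/(2B)$.

Write $H=H_{\mathbf u_i}$. The rival cores and the points of $\theta^*+T^{-2}\mathbb B$ are within $H$-distance $\eta$ of $\theta^*$. Let $G$ be their convex hull. If $g$ is one of these points and $y'\in[g,y]$, then Lemma 5(2) gives
$$H(y',\theta^*)\le H(g,y)+\eta\le H(y,\theta^*)+2\eta.$$
By induction and Carathéodory's theorem, all of $G$ is within $r=(2d+1)\eta$ of $\theta^*$.

The points $\theta_c$, $(1+s)\theta_c$ and $\theta_c+z$ lie in $\theta_c+\mathcal E\subseteq G$. Lemma 5(4) gives $H((1+s)\bar\theta,(1+s)\theta_c)\le31r$, and so $H((1+s)\bar\theta,\theta_c)\le33r$. Since $\mathcal E\subseteq2B\mathbb B$, we have $\|z\|_2\le1$. Lemma 5(3) now gives
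$$H((1+s)\bar\theta+z,\theta^*)\le198r+H(\theta_c+z,\theta^*)\le199r<L\eta.$$
This proves (8).

**Step 3: Removing one dimension.** Let $\delta=1/(6B)$. Choose a linear functional $f$ of dual norm one with $f(\theta_c)=\rho$, so that $|f(\theta_i)-\rho|\le R$. We divide the indices into classes and map each class into a hyperplane.

The indices with $|f(\theta_i)|\le\delta$ form one class. For these, let $y_i$ be the orthogonal projection of $\theta_i$ onto $\ker f$.

Divide the remaining indices into classes on which $f(\theta_i)/t\in[1,1+s_0]$ for a common $t\ne0$, and put $y_i=t\theta_i/f(\theta_i)$. Each class covers an interval of length at least $s_0/2$ in $\log|f|$.

- If $\rho\ge2R$, then $\log f(\theta_i)$ ranges over an interval of length at most $4R/\rho$, so $C_d\Lambda$ classes suffice.
- If $\rho<2R$, then $\delta<|f(\theta_i)|\le3R$, so $C_d\Lambda^2$ classes suffice.

In every class, $|y_i-\theta_i|\le1+R$. Thus the $y_i$ lie in a $(d-1)$-dimensional ball of radius $2R+1$.

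We claim that $y_i$ is at distance more than $\delta$ from the convex hull of the points $y_j$ of its rivals in the class. Suppose not. In the first class, $\theta_i$ would be within $3\delta$ of a convex combination of rival cores, contradicting (8). In the other classes, a convex combination of the $y_j$ has the form $t\bar\theta/f(\bar\theta)$, where $\bar\theta$ is a convex combination of the $\theta_j$. We would then have
$$\theta_i=\frac{f(\theta_i)}{f(\bar\theta)}\bar\theta+z,\qquad|z|\le2\delta,$$
which again contradicts (8).

**Step 4: Counting caps.** Work in the hyperplane of one class, and let $\mathbb B'$ be its unit ball. Choose unit vectors $w_i$ with $\langle w_i,y_i-y_j\rangle>\delta$ for all rivals $j$ in the class. The cap
$$F_i=\{y\in y_i+\mathbb B':\ \langle w_i,y-y_i\rangle>1-\delta\}$$
has $(d-1)$-dimensional volume at least $c_d\delta^{d/2}$. It misses $y_j+\mathbb B'$ for $j>i$, so the caps are disjoint. They lie in a ball of radius $2R+2$. Hence the class has at most $C_d\delta^{-d/2}$ members.

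For a star, put the origin at one of the $y_j$, and let $Y=\mathrm{conv}\{y_j\}+\mathbb B'$. The support function of $Y$ at $w_i$ equals $\langle w_i,y_i\rangle+1\ge1$. Therefore $F_i\subseteq Y\setminus(1-\delta)Y$, a set of volume at most $C_d\delta$. So the class has at most $C_d\delta^{1-d/2}$ members.

Summing over classes and intervals proves both bounds. ∎

### B.3 Proof of Lemma 2: Decoupling

Let $E$ be the event on the left of (3), and assume that $\mathbb P(E)>0$. Draw $n$ independent copies $(\mathbf u_i,\theta_i)$ conditioned on $E$. Let $q=\mathbb P(H_{\mathbf u_1}(\theta_2,\theta^*)>\eta)$.

Join $i$ and $j$ if $H_{\mathbf u_i}(\theta_j,\theta^*)>\eta$ or $H_{\mathbf u_j}(\theta_i,\theta^*)>\eta$. Independent sets of this graph are stars, so they have size at most $N$. By Turán's theorem, the graph has at least $\frac n2(\frac nN-1)$ edges. Its expected number of edges is at most $n(n-1)q$. Letting $n\to\infty$ gives $q\ge1/(2N)$. The probability on the right of (3) is at least $\mathbb P(E)^2q$, which proves (3).

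For (4), write $\mathbb EH_u(\theta,\theta^*)=L\int_0^1\mathbb P(H_u(\theta,\theta^*)>L\eta)\,d\eta$. For $\eta\ge1/T$, inequality (3) and Markov's inequality bound the integrand by $\eta^{-1}\sqrt{2N\,\mathbb EH_u^2(\theta',\theta^*)}$. Integrating gives the claim. ∎

### B.4 Proof of Lemma 3: Concentration

For each $\theta$, the product
$$\prod_{i<t}\sqrt{\frac{p_\theta(y_i\mid u_i)}{p_{\theta^*}(y_i\mid u_i)}}\;e^{H^2_{u_i}(\theta,\theta^*)/2}$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-T^{-2}$ it stays below $|\mathcal N|T^2$ for all $t$ and all $\theta\in\mathcal N$.

The log-likelihood of $\widehat\theta_t$ is at least that of $\theta^\circ$, which is at least that of $\theta^*$ minus $2/T$. Thus $H^2_{<t}(\widehat\theta_t,\theta^*)\le\beta$ for all $t\le T$. The other claims follow from the triangle inequality and $H_{<t}(\theta^\circ,\theta^*)\le1$. ∎

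### B.5 Proof of Lemma 4: Cumulative Error Bounds

**Inequality (5).** Let $p=p_{\theta^*}(\cdot\mid u)$, $q=p_\theta(\cdot\mid u)$ and $z_i=\log(q_i/p_i)$. Then $g_u(\theta)=\sum_{i,j}p_ip_j\min\{1,(z_i-z_j)^2\}$. We have
$$(\sqrt{p_i}-\sqrt{q_i})^2\ge c\max\{p_i,q_i\}\min\{1,z_i^2\}.$$
With $I=\{i:|z_i|\le1\}$, this gives
$$g_u(\theta)\le C_0H_u^2(\theta,\theta^*),\qquad p(I^c)+q(I^c)\le C_0H_u^2(\theta,\theta^*)\tag{9}$$
for an absolute constant $C_0$.

Let $\bar f=f-P_{\theta^*}f(u)$. The quantity to be bounded is $\sum_{i,j}(q_ip_j-p_iq_j)\bar f_i$. For $i,j\in I$,
$$|q_ip_j-p_iq_j|\le2e\,p_ip_j\min\{1,|z_i-z_j|\}.$$
By Cauchy–Schwarz, these terms contribute at most $2e\sqrt{\mathrm{Var}_u(f)g_u(\theta)}$. The others contribute at most $2R(p(I^c)+q(I^c))$. Now apply (9).

**First bound in (6).** Let $a=1/(1+C_0b)$ and $\xi_t=\theta_t-\theta^*$. Let $\mathbb E_t$ integrate over the feature difference $x$ at $u_t$. Define $\Sigma_1=I_d/(4B^2)$ and
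$$\Sigma_{t+1}=\Sigma_t+\mathbb E_t[\omega_t(x)xx^\top],\qquad\omega_t(x)=\min\{1,a/\|x\|^2_{\Sigma_t^{-1}}\}.$$

For fixed $t$, we show by induction on $i\le t$ that
$$\|\xi_t\|_{\Sigma_i}^2\le1+\sum_{j<i}g_{u_j}(\theta_t)\le1/a.$$
The second inequality follows from (9), and the first holds for $i=1$. If the claim holds for $i$, then $\omega_i(x)(x^\top\xi_t)^2\le\min\{1,(x^\top\xi_t)^2\}$. So the next increment is at most $g_{u_i}(\theta_t)$, which completes the induction.

It follows that $g_{u_t}(\theta_t)\le\zeta_t/a$, where $\zeta_t=\mathbb E_t[\omega_t(x)\|x\|^2_{\Sigma_t^{-1}}]\le1$. Since $\det\Sigma_{t+1}\ge(1+\zeta_t)\det\Sigma_t$, we get $\sum_t\zeta_t\le2d\log(1+16B^2T)$, as required.

**Second bound in (6).** Fix $\eta\ge1/T$, and consider the times with $H_{u_t}(\theta_t,\theta^*)>L\eta$. Join $i<t$ if $H_{u_i}(\theta_t,\theta^*)>\eta$. Each $t$ has at most $b/\eta^2$ earlier neighbors, so greedy coloring uses at most $1+b/\eta^2$ colors. Each color class is an $\eta$-chain. Therefore
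$$\sum_tH^2_{u_t}(\theta_t,\theta^*)\le\frac{L^2}T+\int_{1/T}^12L^2\eta\Big(1+\frac b{\eta^2}\Big)M\,d\eta\le CbL^2M\Lambda.\qquad∎$$

## Appendix C. Proof of Theorem 1: The Average-Reward Setting

Let $n$ be the last good time in $\{1,\dots,T\}$. The event $\{t\le n\}$ is determined before step $t$. We truncate the process after step $n$, which changes the regret by at most $1$ by Lemma 3. Let $\theta_t$ be the core in use at time $t$, let $v_t=v_{\theta_t}$, and let $K_T\ge1$ be the number of episodes started.

### C.1 Regret Against the Sampled Gains

The list $(u_1,\dots,u_{t-1})$ consists of the pairs played before the current episode and those played during it. For $t\le n$, the distance between $\theta_t$ and $\theta^*$ is at most $3\sqrt\beta$ on the first part. By the switching rule, it is at most $(3L+2)\sqrt\beta$ on the second. So (6) applies with $b=CL^2\beta$, and each episode contributes at most $b+2$ to $\sum_tH^2_{u_t}(\theta_t,\theta^*)$.

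Put
$$e_t=(P_{\theta_t}-P_{\theta^*})v_t(u_t),\qquad\mathcal Z=\mathbb E\sum_{t\le n}|e_t|,\qquad\mathcal V=\mathbb E\sum_{t\le n}\mathrm{Var}_{u_t}(v_t).$$
Inequality (5), the first bound in (6), and Cauchy–Schwarz give
$$\mathcal Z\le C_d\Lambda\sqrt{\mathcal V}+C_d\Lambda D\,\mathbb EK_T.$$

To bound $\mathcal V$, write
$$\mathrm{Var}_{u_t}(v_t)=\big[P_{\theta^*}v_t^2(u_t)-v_t^2(s_t)\big]+\big[v_t^2(s_t)-(P_{\theta^*}v_t(u_t))^2\big].$$
In expectation, the first bracket telescopes within episodes. By (1), the second is at most $2D(1+|e_t|)$. Hence $\mathcal V\le D^2\,\mathbb EK_T+2D(T+\mathcal Z)$. Solving the two inequalities gives
$$\mathcal Z\le C_d\Lambda\sqrt{DT}+C_d\Lambda^2D\,\mathbb EK_T.$$

Also by (1), $J_{\theta_t}-r(u_t)=e_t+P_{\theta^*}v_t(u_t)-v_t(s_t)$. Telescoping again, we obtain
$$\mathbb E\sum_{t\le n}(J_{\theta_t}-r(u_t))\le C_1\Lambda\sqrt{DT}+C_1\Lambda^2D\,\mathbb EK_T,\tag{10}$$
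where $C_1\ge1$ depends only on $d$. We set $\tau=8C_1\Lambda^2DN$.

### C.2 The Number of Episodes

Define
$$\Psi_{j,t}=\log\sum_{\theta\in\mathcal C_t}\exp\big(2^j(J_\theta-J_{\theta^\circ})/\tau\big).$$
This is nonincreasing in $t$ and nonnegative at good times. Let $\Phi_j=\Psi_{j,2^j}$ if $2^j\le n$, and $\Phi_j=0$ otherwise.

Consider an episode $k$ of phase $j$, with core $\theta$ and list $\mathbf u$. Let $E_k$ be the event $H_{\mathbf u}(\theta,\theta^*)>3L\sqrt\beta$, and let $q_k$ be its probability given the history before the draw. Let $F_k$ be the $w$-mass of the cores $\theta'$ with $H_{\mathbf u}(\theta',\theta^*)>3\sqrt\beta$. The conditioning in step 2 of the algorithm retains at least half of the mass of $w$. So (3) shows that $F_k$ has conditional mean at least $q_k^2/(4N)$.

Suppose that another episode of the same phase follows. It starts at a good time, so the switching rule implies that $E_k$ occurred. By Lemma 3, the cores counted in $F_k$ have been removed, so $\Psi_{j,\cdot}$ has dropped by at least $F_k$. Thus, within phase $j$,
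$$\sum_kF_k\le\Phi_j+1,\qquad\sum_k\mathbf 1\{E_k^c\}\le1.$$
Since $1\le q_k^2+2(1-q_k)$, the expected number of episodes in the phase is at most $4N(\mathbb E\Phi_j+1)+2$. Consequently,
$$C_1\Lambda^2D\,\mathbb EK_T\le\frac\tau2\sum_{0\le j\le\log_2T}(\mathbb E\Phi_j+2).\tag{11}$$

### C.3 Completing the Regret Bound

A core drawn at time $t$ of phase $j$ has $w(\theta)\ge1/(2|\mathcal N|)$. Hence
$$J_\theta-J_{\theta^\circ}\ge2^{-j}\tau(\Psi_{j,t}-\beta).$$
Since $\sum a_i^2\le(\sum a_i)^2$ for $a_i\ge0$, we have $\Psi_{j+1,t}\le2\Psi_{j,t}$.

If $2^{j+1}\le n$, then phase $j$ has $2^j$ steps, and $\Psi_{j,t}\ge\Phi_{j+1}/2$ throughout it. Otherwise $\Phi_{j+1}=0$, and we use $\Psi_{j,t}\ge0$. In both cases,
$$\sum_{t\le n\text{ in phase }j}(J_{\theta^\circ}-J_{\theta_t})\le\tau\beta-\frac\tau2\Phi_{j+1}.\tag{12}$$

Sum (12) over $j$, add (10), and use (11). Every $\Phi_j$ with $j\ge1$ cancels, and $\Phi_0\le\beta$. Since $T|J^*-J_{\theta^\circ}|\le D$,
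$$\mathrm{Regret}(T)\le C_1\Lambda\sqrt{DT}+C\tau\beta\Lambda=\tilde{\mathcal O}\big(\sqrt{DT}+DB^{d/2-1}\big).\qquad∎$$

## Appendix D. Proof of Theorem 2: The Discounted-Reward Setting

### D.1 Reduction to Episodes

Condition on the history before episode $k$. Let $u^{(h)}$ be the pair that $\pi_{\theta_k}$ would play $h\ge0$ steps after $x_k$. The episode includes that step with probability $\gamma^h$, and it ends there with probability $\mu_h=(1-\gamma)\gamma^h$.

Given $\theta_k$, the expected sum of gaps in the episode is therefore $V^*(x_k)-V^{\pi_{\theta_k}}(x_k)$, with values taken in the true MDP. Let $e_k=(P_{\theta_k}-P_{\theta^*})V_{\theta_k}(u_k)$. Unrolling the Bellman equation gives
$$V_{\theta_k}(x_k)-V^{\pi_{\theta_k}}(x_k)=\frac\gamma{1-\gamma}\,\mathbb E[e_k\mid\theta_k].$$
The first $T$ episodes cover the first $T$ steps, and gaps are nonnegative. So (2) yields
$$\mathrm{Regret}_\gamma(T)\le C_\gamma+\frac1{(1-\gamma)^2}\,\mathbb E\sum_{k\le T}\big(|e_k|-\chi_k(\theta_k)\big),\tag{13}$$
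where $\chi_k(\theta)=(1-\gamma)(V_\theta(x_k)-V^*(x_k))\in[-1,1]$.

### D.2 Optimism

Suppose that all $k\le T$ are good. The complementary event contributes at most $C_\gamma$. Since $\theta^\circ\in\mathcal C_k$, we have $\chi_k(\theta_k)\ge-C_\gamma T^{-2}$. Lemma 4 with $b=9\beta$ gives
$$\sum_{k\le T}|e_k|\le C_\gamma\big(\sqrt{\beta d\Lambda T}+\beta L^2M\Lambda\big).$$
Substituting into (13) proves (c).

### D.3 Sampling

Let $I_k$ be the conditional mean of $H^2_{u_k}(\theta',\theta^*)$ given the history before episode $k$, where $\theta'$ is an independent draw from $w_k$. Define
$$W_k=\frac1{|\mathcal N|}\sum_{\theta\in\mathcal N}\prod_{i\le k}e^{\lambda\chi_i(\theta)}\sqrt{\frac{p_\theta(y_i\mid u_i)}{p_{\theta^*}(y_i\mid u_i)}}.$$
The term $\theta^\circ$ shows that $\log W_T\ge-\beta-C_\gamma$.

The ratio $W_k/W_{k-1}$ is the $w_k$-average of the $k$th factor. Averaged over $y_k$, that factor equals
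$$e^{\lambda\chi_k(\theta)}\big(1-\tfrac12H^2_{u_k}(\theta,\theta^*)\big)\le1+\lambda\chi_k(\theta)+\lambda^2-\tfrac16H^2_{u_k}(\theta,\theta^*).$$
Using $\log x\le x-1$ and summing over $k$, we get
$$\mathbb E\sum_{k\le T}\Big(\frac{I_k}{6\lambda}-\chi_k(\theta_k)\Big)\le\frac{\beta+C_\gamma}\lambda+\lambda T.\tag{14}$$

It remains to bound $|e_k|\le\frac2{1-\gamma}H_{u_k}(\theta_k,\theta^*)$ in terms of $I_k$. Conditionally on the history, let
$$a_h=\mathbb EH_{u^{(h)}}(\theta_k,\theta^*),\qquad i_h=\mathbb EH^2_{u^{(h)}}(\theta',\theta^*),$$
so that $I_k=\sum_h\mu_hi_h$.

Generate in advance a successor for every pair and every depth, independently of $\theta_k$ and $\theta'$. Given these successors, $u^{(h)}$ is determined by $h+1$ actions, so it has at most $A^{h+1}$ possible values. For any random pair $u$ with at most $m$ values, Cauchy–Schwarz gives
$$\mathbb EH_u(\theta_k,\theta^*)\le\sum_{u'}\sqrt{\mathbb P(u=u')\,\mathbb EH^2_{u'}(\theta_k,\theta^*)}\le\sqrt{m\,\mathbb EH_u^2(\theta',\theta^*)}.$$
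Averaging over the successors and applying Jensen's inequality gives $a_h\le\sqrt{A^{h+1}i_h}$.

We also have $a_h\le L/T+\sqrt{N'i_h}$ by (4), and $a_h\le2$. So for any integer $h_0\ge0$,
$$\sum_h\mu_ha_h\le2\gamma^{h_0}+\frac LT+\sqrt{\Gamma I_k},\qquad\Gamma=\sum_{h<h_0}\gamma^h\min\{A^{h+1},N'\}.$$

Now use $\frac2{1-\gamma}\sqrt{\Gamma I_k}\le\frac{I_k}{6\lambda}+C_\gamma\lambda\Gamma$ together with (13) and (14), and take $\lambda=\sqrt{\beta/((1+\Gamma)T)}$. Since $L\le C\beta$, this gives
$$\mathrm{Regret}_\gamma(T)\le C_\gamma\big(\sqrt{\beta(1+\Gamma)T}+\gamma^{h_0}T\big).\tag{15}$$
If this $\lambda$ exceeds $1$, then (15) holds trivially for every algorithm.

Since $\gamma\le A^{-\nu}$, every $K\ge1$ satisfies $\gamma^h\min\{A^{h+1},K\}\le K^{1-\nu}/\gamma$. We make two choices of $h_0$.

- Take $h_0=\lceil\log T/\log(1/\gamma)\rceil$. Then $\gamma^{h_0}T\le1$ and $\Gamma\le C_\gamma\Lambda(N')^{1-\nu}$. This proves (b), and it proves (a) when $\nu=1$.
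- If $\nu<1$, take $K=T^{1/(1+\nu)}$ and $h_0=\lfloor\log_AK\rfloor$. Then $\gamma^{h_0}\le K^{-\nu}/\gamma$ and $\Gamma\le C_\gamma\Lambda K^{1-\nu}$. Since $K^{-\nu}T=\sqrt{K^{1-\nu}T}=K$, this proves (a). ∎

## Appendix E. Lower Bound Proofs

### E.1 The Square-Root Terms

Use the MDP of Section 4.1 with $h=1$ and two tests, whose success features are $\pm e_1$. Let $n=\lfloor T/\ell\rfloor$ and $\theta^*=\pm te_1$ with $t=1/(4\sqrt n)$.

The relative entropy between the two laws of the first $n$ rounds is at most $nt^2/2$. By Pinsker's inequality, under one of the two signs the worse test is chosen at least $n/4$ times in expectation. Its success probability is lower by $\tanh(t/2)\ge t/3$.

For the average reward, the accounting in Appendix E.2 gives diameter at most $D$ and regret at least $c\ell\sqrt n\ge c\sqrt{DT}$. For the discounted reward, take $\ell=2$. Each wrong choice then has gap at least $\gamma t/3$, so the regret is at least $c\gamma\sqrt T$.

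These bounds imply Theorems 3 and 4 when $\bar B<32$. They also imply Theorem 4 when $\nu=1$ or $T<8$. We exclude these cases in the respective proofs below.

Let $\mathbb P_0$ be the law of the interaction in which every test fails. Consider a history of at most $T$ steps in which all tests fail, and in which each test performed has success probability at most $1/(4T^2)$ under $\theta$. Its probability under $\theta$ is at least half of its probability under $\mathbb P_0$. We use this comparison together with (P).

### E.2 Proof of Theorem 3

Discard vectors if necessary so that $N_0\le B^d$. Then $h\le\ell/2$.

Under $\theta_{0,i}$, each of the two paths can be entered with probability at least $1/2$ per round. To reach a given state, we need at most $\ell$ steps to return to the root, at most one unsuccessful round in expectation, and at most $\ell$ further steps. So the diameter is at most $3\ell\le D$.

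Let $p_{\max}$ be the largest success probability. Then $J^*=p_{\max}(1-h/\ell)$, and at most $T(1-h/\ell)$ of the first $T$ steps lie on the paths. So the regret is at least the expected sum, over complete rounds, of $(\ell-h)(p_{\max}-p)$, where $p$ is the success probability of the chosen test.

Let $n=\min\{\lfloor T/\ell\rfloor,\lfloor N_0/2\rfloor\}$. Some test $(0,i)$ is absent from the first $n$ rounds with $\mathbb P_0$-probability at least $1/2$. Under $\theta_{0,i}$, this event has probability at least $1/4$, and each of these rounds then contributes at least $\ell/8$. Hence
$$\mathrm{Regret}(T)\ge n\ell/32\ge c_d\min\{T,D\bar B^{d/2-1}\}.\qquad∎$$

### E.3 Proof of Theorem 4

Set $T'=\lfloor T/(3+\log_2T)\rfloor$ and
$$K=\big\lfloor\min\{N_0,(T')^{1/(1+\nu)}\}\big\rfloor,\qquad m=\Big\lfloor\min\Big\{\sqrt{T'/K^{1+\nu}},\ \frac{N_0}{4K\epsilon}\Big\}\Big\rfloor,\qquad n=\lfloor T'/m\rfloor.$$
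All three are positive. A round has $h+2\le3+\log_2T$ steps, so all stages finish by time $T$. All paths through a round have the same length and end at the same state, so gaps depend only on the rewards in that round. There are two cases.

*Case 1: each of the $mK$ tests is performed with $\mathbb P_0$-probability at least $1/2$.* Under $\theta_\emptyset$, each is then performed with probability at least $1/4$. Performing a test has gap at least $\gamma/8$. By (2), the regret is at least $\gamma mK/32$.

*Case 2: some test $(l,i)$ is performed with $\mathbb P_0$-probability less than $1/2$.* Up to the end of its stage, only tests from layers $l'\le l$ are available. So under $\theta_{l,i}$, with probability at least $1/4$, this test is never performed.

In each round of that stage, the best discounted reward from the root is $\gamma^{h+1}/2$. A path that avoids this test earns at most $\gamma^{h+1}/4$ in expectation. The gaps along such a path therefore sum to at least $\gamma^{h+1}/4$. Since $\gamma^h\ge\gamma K^{-\nu}$ and $m^2\le T'/K^{1+\nu}$, the regret is at least
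$$\frac{n\gamma^{h+1}}{16}\ge\frac{\gamma^2K^{-\nu}T'}{32m}\ge\frac{\gamma^2mK}{32}.$$

In both cases,
$$\mathrm{Regret}_\gamma(T)\ge\frac{\gamma^2mK}{32}\ge c\gamma^2\min\Big\{(T')^{1/(1+\nu)},\ \sqrt{N_0^{1-\nu}T'},\ \frac{N_0}\epsilon\Big\}.\tag{16}$$
Substituting $N_0\ge c_d\bar B^{d/2-1}$ and $\epsilon=8/\bar B$ proves the theorem. ∎

### E.4 Proof of Corollary 5

If $\nu=1$ or $T<8$, the lower bound follows from Appendix E.1. Otherwise take $B=32\log(2T)$, so that $\epsilon=1/4$. Hoeffding's inequality for random sign vectors shows that, in dimension $\mathcal O(\log T)$, there are $N_0=T$ unit vectors with pairwise inner products at most $1/2$. The constant in (16) is absolute, so the regret is at least $c\gamma^2T^{1/(1+\nu)}/\log(2T)$.

If $A\gamma>1$, the exponent exceeds $1/2$, while $d$, $B$ and $\Lambda$ are all $\mathcal O(\log T)$. This rules out a bound of $\mathrm{poly}(d,B,\Lambda)\sqrt T$. If $A\gamma\le1$, Theorem 2(a) provides one. ∎
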